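\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Exactly Unbiased Empirical Bayes Estimation of Small Area Means under Variance Stabilizing Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Area level models are often fitted to transformed direct estimates, and the return to the original scale creates bias. Hirose, Ghosh and Oka (2025) corrected this bias asymptotically for transformations that stabilize a quadratic variance function. In the same model, we construct an empirical Bayes (EB) estimator whose bias is exactly zero. This holds for a finite number $m$ of areas, for arbitrary sampling variances $D_i$, and for every transformation whose inverse grows at most exponentially. For smooth transformations we evaluate its mean squared error (MSE) up to $O(D_i^2m^{-2})$, and show that no estimator, biased or not, improves on it by more than this order throughout a neighborhood of the parameter. For a class containing all the transformations of Hirose, Ghosh and Oka, we also give an exactly unbiased MSE estimator. Finally, we bound the bias that remains when the transformed sampling errors are only approximately normal.
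\end{abstract}

{\it Keywords:} Back transformation, Cross-fitting, Fay--Herriot model, Mean squared error estimation, Stein's equation.

\section{Introduction}

Surveys are routinely asked to deliver estimates for areas in which they have few respondents. The standard remedy is the model of Fay and Herriot \cite{FH}, which lets the areas borrow strength from each other. For proportions, counts and incomes it is common to fit this model after a variance stabilizing transformation $g$.

On the transformed scale, the usual EB estimators are exactly unbiased by a symmetry argument (Kackar and Harville \cite{KH}). A nonlinear back transformation destroys the symmetry. Bias-adjusted estimators have been developed for the logarithm \cite{SM}, the dual power family \cite{SK}, the square root \cite{GGH} and the arcsine \cite{HGG}. All of them substitute estimates for the model parameters, and their guarantees on bias and on MSE estimation are asymptotic. Exact corrections go back to Neyman and Scott \cite{NS} and Hoyle \cite{Hoyle}, but concern fixed parameters of a single transformed normal distribution. Brown, Cai and Zhou \cite{BCZ} reduce the bias by modifying the transformation itself.

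The work closest to ours is that of Hirose, Ghosh and Oka \cite{HGO}. They stressed that the area mean $\mu_i$ is not the back transform of the mean on the transformed scale, and they corrected the difference to first order when $g''/(g')^3$ is linear. This condition corresponds to a quadratic variance function. In their asymptotics, $D_i$ and $1/m$ are both $O(N^{-1})$. For the same model, target and transformations, their main result and ours compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Theorem 2 of \cite{HGO} & Theorem \ref{main} below\\
\hline
Bias of the EB estimator & $O(N^{-1})$ & $0$\\
Error of the MSE approximation & $o(N^{-2})$ & $O(N^{-4})$\\
Bias of the MSE estimator & $o(N^{-1})$ & $0$\\
\hline
\end{tabular}
\end{center}
The two zeros are finite sample identities. The first needs neither the linearity condition nor any smoothness of $g$, and none of our results ties the $D_i$ to $m$.

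Zero bias alone would mean little, since the direct estimator has it too. The point is that it can be combined with full efficiency. In the above setting, no estimator has an MSE smaller than ours by more than $O(N^{-4})$ throughout a fixed neighborhood of the parameter, whereas the gain from borrowing strength is of order $D_i^2$. We know of no earlier estimator with both properties for nonlinear transformations and unequal sampling variances.

Our construction writes the shrinkage term of the Bayes estimator through Stein's equation \cite{Stein72}. The unknown parameters enter that equation linearly, so they can be replaced by unbiased estimators taken from other areas. The ingredients are known. Stein operators serve as mean zero control variates in Monte Carlo integration, where they are also combined with sample splitting \cite{OGC}. Splitting a survey sample to obtain unbiasedness goes back to Mickey \cite{Mickey}; see \cite{RR} for a recent use within small areas. Exchanging the two halves to recover efficiency is the device of Schick \cite{Schick}, now called cross-fitting.

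Section 2 defines the estimator. Section 3 treats its bias, its MSE and MSE estimation. Section 4 gives the lower bound, and Section 5 deals with non-normal sampling errors. Section 6 contains final remarks, and the longer proofs are in the appendices.

\section{Empirical Bayes Estimation}

Let $y_1,\dots,y_m$ be direct estimates. As in \cite{HGO}, assume
\begin{equation}\label{model}
z_j=g(y_j)=\theta_j+e_j,\qquad \theta_j=x_j^\top\beta+u_j\qquad(j=1,\dots,m),
\end{equation}
where $e_j\sim N(0,D_j)$ and $u_j\sim N(0,A)$ are all independent. The $D_j>0$ are known, while $\beta\in\mathbb R^p$ and $A>0$ are unknown. Put $h=g^{-1}$. For the square root and the arcsine, normality on the whole line is an idealization. As usual, we then regard the $z_j$ as the data and extend $h$ by its formula, $x^2$ or $(1+\sin x)/2$. Section 5 returns to this point.

For $q\in\{0,1,\dots,\infty\}$, write $h\in\mathcal H_q$ if $h$ has $q$ continuous derivatives (is measurable, when $q=0$) and there are $K,L\ge1$ with
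\[
|h^{(l)}(x)|\le KL^le^{L|x|}\qquad\text{for all $x$ and all integers }0\le l\le q.
\]
Let $H_sh(x)=Eh(x+\sqrt s\,\zeta)$, where $\zeta\sim N(0,1)$. The mean of area $i$ is
\[
\mu_i=E[y_i\mid\theta_i]=H_{D_i}h(\theta_i).
\]
As in \cite{HGO}, bias and MSE refer to the joint distribution in \eqref{model}.

Fix $i$ and abbreviate
\[
z=z_i,\quad D=D_i,\quad \xi=x_i^\top\beta,\quad \lambda=(\xi,A)^\top,\quad v=A+D,\quad B=D/v.
\]
Let $\phi_\lambda$ be the $N(\xi,v)$ density. Given the data, $\theta_i$ is normal with mean $z-B(z-\xi)$ and variance $D(1-B)$. So the Bayes estimator of $\mu_i$ is $\tau_\lambda(z)$, where
\begin{equation}\label{bayes}
\tau_\lambda(x)=H_{D(2-B)}h\big(x-B(x-\xi)\big).
\end{equation}

\begin{remark}\label{qvf}
The condition $g''(\mu)/g'(\mu)^3=a\mu+b$ of \cite{HGO} says that $h''=-(ah+b)$, an equation already considered in \cite{NS}. Its solutions are polynomials of degree at most two, or constants plus real or complex exponentials. All of them lie in $\mathcal H_\infty$. Solving $\partial_sH_sh=\frac12H_sh''=-\frac12(aH_sh+b)$ gives
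\begin{equation}\label{affine}
\mu_i=e^{-aD/2}h(\theta_i)-b\,(1-e^{-aD/2})/a,
\end{equation}
with the limiting form when $a=0$. Formula (7) of \cite{HGO} is a first order version of \eqref{affine}. For the logarithm and $D<2$, it leaves the relative bias $e^{-D/2}/(1-D/2)-1>0$ even when $\beta$ and $A$ are known. Since \eqref{affine} is a known affine relation, Theorems \ref{main} and \ref{lower} below also transfer to the traditional target $g^{-1}(\theta_i)$ for these transformations.
\end{remark}

We estimate $\lambda$ from the areas other than $i$. Divide them, without looking at the responses, into sets $S_1$ and $S_2$. Let $Z_k$, $X_k$ and $\Delta_k$ be the response vector, the design matrix and the diagonal matrix of sampling variances for $S_k$. We assume throughout that $X_k$ has rank $p$ and more than $p$ rows. For $t>0$ put
\begin{gather*}
V_k=tI+\Delta_k,\qquad J_k=X_k^\top V_k^{-1}X_k,\qquad P_k=V_k^{-1}-V_k^{-1}X_kJ_k^{-1}X_k^\top V_k^{-1},\\
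\omega_k=V_k^{-1}X_kJ_k^{-1}x_i,\qquad R_k=P_k^2/\tr P_k^2,\\
\tilde\lambda_k(t)=\big(\omega_k^\top Z_k,\ Z_k^\top R_kZ_k-\tr(R_k\Delta_k)\big)^\top .
\end{gather*}
These are the weighted least squares estimator and Rao's MINQUE \cite{Rao} at the working value $t$. Because $X_k^\top\omega_k=x_i$, $R_kX_k=0$ and $\tr R_k=1$,
\begin{equation}\label{unb}
E\tilde\lambda_k(t)=\lambda\qquad\text{for every fixed }t>0.
\end{equation}
Choose any constant $c_0\ge1$, and let $\Pi$ be the projection onto the rectangle
\[
[-c_0\log m,\ c_0\log m]\times[1/(c_0m),\ c_0\log m].
\]
Let $t_k$ be the second coordinate of $\Pi\tilde\lambda_k(1)$, and define
\[
\hat\lambda_k=(\hat\xi_k,\hat A_k)^\top=\Pi\tilde\lambda_k(t_k),\qquad
\lambda_k^*=(\xi_k^*,A_k^*)^\top=\tilde\lambda_{3-k}(t_k).
\]
Thus $\hat\lambda_k$ depends on $Z_k$ alone. The estimator $\lambda_k^*$ is not truncated, and by \eqref{unb} it is unbiased given $Z_k$.

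Call a family of functions $f=(f_\lambda)$ \emph{centered} if $\int f_\lambda\phi_\lambda=0$ for all $\lambda$. For such a family, the function
\[
\psi_\lambda(x)=\frac1{v\phi_\lambda(x)}\int_{-\infty}^xf_\lambda(s)\phi_\lambda(s)\,ds
\]
solves Stein's equation
\begin{equation}\label{stein}
v\psi_\lambda'(x)-(x-\xi)\psi_\lambda(x)=f_\lambda(x).
\end{equation}
If $f_\lambda$ is not continuous, \eqref{stein} specifies the version of $\psi_\lambda'$ that we use. With $\Psi_\lambda=(\psi_\lambda,\psi_\lambda')^\top$, define the statistic
\begin{align}
Uf&=\frac12\sum_{k=1}^2\Big\{(A_k^*+D)\psi_{\hat\lambda_k}'(z)-(z-\xi_k^*)\psi_{\hat\lambda_k}(z)\Big\}\label{U1}\\
&=\frac12\sum_{k=1}^2\Big\{f_{\hat\lambda_k}(z)+(\lambda_k^*-\hat\lambda_k)^\top\Psi_{\hat\lambda_k}(z)\Big\}.\label{U2}
\end{align}
The first form will show that $Uf$ has mean zero. In the second, the two correction terms cancel to first order, so that $Uf$ behaves like an efficient plug-in estimator of $f_\lambda(z)$.

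The family $\tau-h$ is centered, since $E\tau_\lambda(z)=E\mu_i=Eh(z)$. Our estimator is
\begin{equation}\label{est}
\hat\mu_i=y_i+U(\tau-h).
\end{equation}

\begin{remark}
If $h\in\mathcal H_2$ and $f=\tau-h$, the semigroup method of Barbour \cite{Barbour} gives
\begin{equation}\label{ou}
\psi_\lambda(x)=\int_{1-B}^1H_{(1-\rho^2)v}h'\big(\xi+\rho(x-\xi)\big)\,d\rho .
\end{equation}
Indeed, the operator on the left of \eqref{stein} maps the integrand to $-\partial_\rho\{H_{(1-\rho^2)v}h(\xi+\rho(x-\xi))\}$, whose integral is $\tau_\lambda-h$. A solution of \eqref{stein} with at most exponential growth must equal $\psi_\lambda$, as one sees by multiplying by $\phi_\lambda$ and integrating. So \eqref{est} requires only one-dimensional integrals when $H_sh$ is explicit. For the square root, with $\hat B_k=D/(\hat A_k+D)$, it becomes
\[
\hat\mu_i=z^2+\frac12\sum_{k=1}^2\Big[\hat B_k(2-\hat B_k)\big\{A_k^*+D-(z-\xi_k^*)(z-\hat\xi_k)\big\}-2\hat B_k\hat\xi_k(z-\xi_k^*)\Big].
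\]
\end{remark}

\section{Bias and MSE Estimation}

The exact statements below require no further assumptions. The asymptotic ones use the following conditions, in which $c\ge1$ is a constant and $X$ is the full design matrix.

\subsection*{The regularity conditions:}
\begin{description}
\item[R1] $p$ is fixed, and $\tilde x_j=m^{1/2}(X^\top X)^{-1/2}x_j$ satisfies $|\tilde x_j|^2\le c$ for all $j$;
\item[R2] $0<D_j\le c$ for all $j$;
\item[R3] $|\xi|\le c$ and $1/c\le A\le c$;
\item[R4] the split is balanced: if the areas $j\ne i$ are listed in nondecreasing order of $D_j$, and $s_j=1$ on $S_1$ and $s_j=-1$ on $S_2$, then all partial sums of $s_j$ and of $s_j\tilde x_j\tilde x_j^\top$ have Euclidean norm at most $c\sqrt m$.
\end{description}
Condition R4 can always be arranged, and can be checked in advance. If R1 holds with constant $c'$, Kolmogorov's inequality shows that a split by fair coin tosses satisfies R4 with probability at least $1-(1+c'^2)/c^2$.

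The generic constant $C$ and the constants in $O(\cdot)$ depend only on $c,c_0,p,K,L,q$. Under R1--R4, $m$ is assumed to exceed such a constant. In particular, all bounds are uniform in the $D_j$, however small these are. We write $Y=O_*(\delta)$ if $\|Y\|_r=(E|Y|^r)^{1/r}\le C_r\delta$ for every $r\ge1$. Such orders multiply, by H\"older's inequality.

Let $MSE_i=E(\hat\mu_i-\mu_i)^2$, and put
\begin{gather*}
\sigma_\xi^2=x_i^\top\Big(\sum_{j\ne i}\frac{x_jx_j^\top}{A+D_j}\Big)^{-1}x_i,\qquad
\sigma_A^2=\frac2{\sum_{j\ne i}(A+D_j)^{-2}},\\
G_{1i}=E\{\tau_\lambda(z)-\mu_i\}^2,\qquad
G_{2i}=\sigma_\xi^2E\{\partial_\xi\tau_\lambda(z)\}^2+\sigma_A^2E\{\partial_A\tau_\lambda(z)\}^2 .
\end{gather*}
Here $G_{1i}$ is the Bayes risk. The term $G_{2i}$ has the form known for maximum likelihood plug-in estimators; compare Lemma 2.2 of \cite{SK}.

To estimate the MSE when $q\ge2$, define for a smooth function $T$
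\[
Q[T]=(T-h)^2-\sum_{1\le l<q}\frac{(-D)^l}{l!}\,h^{(l)}\,(2T^{(l)}-h^{(l)}).
\]
For $h(x)=x$ this is Stein's unbiased risk estimate \cite{Stein81}. Regard $\hat\mu_i$ as a function of $z$, with the other data fixed, and set
\begin{equation}\label{Mhat}
\hat M_i=Q[\hat\mu_i](z)+Uf^M,\qquad f^M_\lambda=\int Q[\tau_\lambda]\phi_\lambda-Q[\tau_\lambda].
\end{equation}
The second term has mean zero. Its role is to cancel the leading fluctuation of the first.

\begin{theorem}\label{main}
Assume \eqref{model} and $h\in\mathcal H_q$. Let $\varepsilon_i=D_i$ if $q\ge2$, and $\varepsilon_i=1$ otherwise.
\begin{description}
\item[(i)] For all $\beta$ and $A$, $\ E(\hat\mu_i-\mu_i)=0$.
\item[(ii)] Under R1--R4, $G_{2i}=O(\varepsilon_i^2m^{-1})$ and
\[
MSE_i=G_{1i}+G_{2i}+O(\varepsilon_i^2m^{-2}).
\]
\item[(iii)] If $q=\infty$, then $E\hat M_i=MSE_i$ for all $\beta$ and $A$. If $2\le q<\infty$, then $E\hat M_i-MSE_i=O(D_i^q)$ under R1--R4. In both cases, under R1--R4,
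\[
\hat M_i-E\hat M_i=O_*(D_im^{-1/2}).
\]
\end{description}
\end{theorem}

The inverses of the logit and of any fixed dual power transformation belong to $\mathcal H_q$ for every finite $q$, so these transformations are covered as well.

The proof uses two lemmas, which are proved in Appendix A. Let
\[
W(\lambda,x)=A^{-1}\exp(A+|\xi|+|x|)\ \ge e .
\]
Write $f\lesssim\varepsilon$ if $|f_\lambda(x)|\le\varepsilon W(\lambda,x)^C$ for all $x$ and all $\lambda\in\mathbb R\times(0,\infty)$. (When R2 is not assumed, $C$ may depend on $D$.) Constants, $1/v$, $e^v$ and $e^{|\xi|+|x|}$ are all $\lesssim1$, and $B\lesssim D$.

A measurable family has \emph{size} $\varepsilon$ if it is three times continuously differentiable in $\lambda$ and its $\lambda$-derivatives of orders $0$ to $3$ are $\lesssim\varepsilon$. Sizes multiply under products. Also $\int f_\lambda\phi_\lambda$ has the size of $f$, because $\int e^{C|x|}\phi_\lambda\le2e^{C|\xi|+C^2v/2}$. Finally, let $W_*$ be the maximum of $W(\cdot,z)$ over the convex hull of $\lambda,\hat\lambda_1,\hat\lambda_2$.

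\begin{lemma}\label{lemU}
Let $f$ be centered and of size $\varepsilon$.
\begin{description}
\item[(a)] $\Psi$ has size $\varepsilon$. If the derivatives $\partial_x^lf$, $l\le l_0<\infty$, are continuous and $\lesssim\varepsilon$, then so are the $\partial_x^l\Psi$, $l\le l_0$.
\item[(b)] $Uf$, $\lambda_k^*$ and $W_*$ have finite moments of all orders, and $E\,Uf=0$.
\item[(c)] Under R1--R4, $\hat\lambda_k-\lambda$ and $\lambda_k^*-\lambda$ are $O_*(m^{-1/2})$, and $W_*=O_*(1)$. Moreover $Uf-f_\lambda(z)=O_*(\varepsilon m^{-1/2})$ and
\[
E\{Uf-f_\lambda(z)\}^2=\sigma_\xi^2E\{\partial_\xi f_\lambda(z)\}^2+\sigma_A^2E\{\partial_Af_\lambda(z)\}^2+O(\varepsilon^2m^{-2}).
\]
\end{description}
\end{lemma}

\begin{lemma}\label{lemS}
Let $h\in\mathcal H_q$.
\begin{description}
\item[(a)] $\tau-h$ has size $\varepsilon_i$.
\item[(b)] Let $q\ge2$, and let $\Psi$ correspond to $\tau-h$. For integers $l\le q$, $\partial_x^l\tau$ has size $(2L)^l$ and $\partial_x^l\Psi\lesssim(2L)^l$, with constants that do not depend on $l$.
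\end{description}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf (i)} We have $Ey_i=E\mu_i$, and $E\,U(\tau-h)=0$ by Lemmas \ref{lemS}(a) and \ref{lemU}(b).

\medskip\noindent
{\bf (ii)} Since $\tau_\lambda(z)$ is the conditional mean of $\mu_i$ given all the data, every estimator $T$ satisfies
\begin{equation}\label{pyth}
E(T-\mu_i)^2=G_{1i}+E\{T-\tau_\lambda(z)\}^2 .
\end{equation}
For $f=\tau-h$ we have $\hat\mu_i-\tau_\lambda(z)=Uf-f_\lambda(z)$, and $f$ has the same $\lambda$-derivatives as $\tau$. Lemmas \ref{lemS}(a) and \ref{lemU}(c) give the expansion. The order of $G_{2i}$ follows from $\sigma_\xi^2,\sigma_A^2=O(m^{-1})$.

\medskip\noindent
{\bf (iii)} Let $T(x)$ be the value of $\hat\mu_i$ when $z=x$. By \eqref{U2},
\[
T^{(l)}=\frac12\sum_k\big\{\partial_x^l\tau_{\hat\lambda_k}+(\lambda_k^*-\hat\lambda_k)^\top\partial_x^l\Psi_{\hat\lambda_k}\big\}.
\]
Put $\Lambda=\sum_k(|\hat\lambda_k-\lambda|+|\lambda_k^*-\lambda|)$. Lemma \ref{lemS}(b) and the mean value theorem give, for $l\le q$,
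\begin{equation}\label{Tl}
|T^{(l)}(z)|\le(2L)^lW_*^C(1+\Lambda),\qquad |T^{(l)}(z)-\tau_\lambda^{(l)}(z)|\le(2L)^lW_*^C\Lambda .
\end{equation}

Suppose first that $q$ is finite. We use an alternating expansion of the kind studied in \cite{HK}. Let $E_0$ denote expectation given $\theta_i$ and the other areas, under which $z\sim N(\theta_i,D)$. With $T_1=2T-h$, and since $\mu_i=E_0h$,
\[
E_0(T-\mu_i)^2=E_0T^2-E_0T_1\,E_0h,\qquad
Q[T]=T^2-\sum_{0\le l<q}\frac{(-D)^l}{l!}T_1^{(l)}h^{(l)} .
\]
Let $\alpha_\nu$ and $\alpha'_\nu$ be the coefficients of $h$ and $T_1$ in the orthonormal Hermite basis for $N(\theta_i,D)$. Integration by parts and Parseval's identity give
\[
\frac{D^l}{l!}E_0\big[T_1^{(l)}h^{(l)}\big]=\sum_\nu\binom\nu l\alpha_\nu\alpha'_\nu\qquad(l\le q),
\]
and likewise for the squares of $T_1^{(l)}$ and $h^{(l)}$. The sum $\sum_{0\le l<q}(-1)^l\binom\nu l$ equals $1$ for $\nu=0$. For $\nu\ge1$ it equals $(-1)^{q-1}\binom{\nu-1}{q-1}$, which is at most $\binom\nu q$ in absolute value. The Cauchy--Schwarz inequality, applied conditionally and then unconditionally, therefore yields
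\begin{equation}\label{rem}
|E\,Q[T](z)-MSE_i|\le\frac{D^q}{q!}\|T_1^{(q)}(z)\|_2\|h^{(q)}(z)\|_2
\le\frac{(2L^2D)^q}{q!}\,\big\|W_*^C(1+\Lambda)\big\|_2^2 .
\end{equation}
Under R1--R4 this is $O(D^q)$, by Lemma \ref{lemU}(c).

If $q=\infty$, apply \eqref{rem} to each truncation of the series. The last norm is finite by Lemma \ref{lemU}(b) and does not depend on the truncation, so the bound tends to zero. By \eqref{Tl} the series converges absolutely in $L^1$. Hence $E\,Q[T](z)=MSE_i$.

By Lemma \ref{lemS}, $(\tau-h)^2$ has size $D^2$, and the $l$th term of $Q[\tau]$ has size $(2L^2D)^l/l!$, uniformly in $l$. So $f^M$ is centered and of size $D$. Thus $E\,Uf^M=0$, which proves both statements on the bias of $\hat M_i$.

Finally,
\[
\hat M_i-\int Q[\tau_\lambda]\phi_\lambda=\{Q[T](z)-Q[\tau_\lambda](z)\}+\{Uf^M-f^M_\lambda(z)\}.
\]
The second difference is $O_*(Dm^{-1/2})$ by Lemma \ref{lemU}(c). The first is the value at $z$ of
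\[
(T-\tau_\lambda)(T+\tau_\lambda-2h)-2\sum_{1\le l<q}\frac{(-D)^l}{l!}h^{(l)}\,(T^{(l)}-\tau_\lambda^{(l)}).
\]
The product is $O_*(D^2m^{-1/2})$ by Lemmas \ref{lemU}(c) and \ref{lemS}(a), and the sum is $O_*(Dm^{-1/2})$ by \eqref{Tl}. So $\hat M_i$ lies within $O_*(Dm^{-1/2})$ of a constant, and hence of its own mean.
\end{proof}

For the transformations of \cite{HGO}, the estimator keeps almost all of the possible gain over the direct estimator, and $\hat M_i$ has a small relative error.

\begin{coro}
Suppose $g''/(g')^3$ is linear. Then $\hat\mu_i$ and $\hat M_i$ are exactly unbiased. Under R1--R4, with constants that may depend on $g$,
\[
\frac{E(y_i-\mu_i)^2-MSE_i}{E(y_i-\mu_i)^2-G_{1i}}=1-O(m^{-1}),\qquad
\frac{\hat M_i}{MSE_i}=1+O_*(m^{-1/2}).
\]
\end{coro}

\begin{proof}
By Remark \ref{qvf} we may take $q=\infty$. It remains to bound the denominators from below. Let $z^\dagger$ be a conditionally independent copy of $z$ given $\theta_i$. The pair $(z,z^\dagger)$ is normal with correlation $\rho=1-B$. Also $\tau_\lambda(z)=E[h(z^\dagger)\mid z]$ and $E\mu_i^2=Eh(z)h(z^\dagger)$. If $\alpha_\nu$ now denotes the Hermite coefficients of $h$ for $N(\xi,v)$, Mehler's formula gives $\Var\mu_i=\sum_{\nu\ge1}\alpha_\nu^2\rho^\nu$ and
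\begin{align*}
E(y_i-\mu_i)^2-G_{1i}&=\sum_\nu\alpha_\nu^2(1-\rho^\nu)^2\ge B^2\Var\mu_i,\\
G_{1i}&=\sum_\nu\alpha_\nu^2\rho^\nu(1-\rho^\nu)\ge B\Var\mu_i .
\end{align*}
By \eqref{affine}, $\Var\mu_i=e^{-aD}\Var h(\theta_i)$, which is bounded away from zero under R2 and R3. Since $B\ge D/(2c)$ and $MSE_i\ge G_{1i}$, Theorem \ref{main} gives the result.
\end{proof}

\section{Optimality}

We now show that allowing bias cannot bring a worthwhile reduction in MSE. The proof adapts the van Trees argument of Gill and Levit \cite{GL} to a target that depends on $z$.

\begin{theorem}\label{lower}
Assume \eqref{model}, $h\in\mathcal H_q$, R1, R2 and R4. Let $0<\delta\le1$, and suppose that R3 holds at every point of
\[
\mathcal N=\{(\beta,A):m^{-1}|X(\beta-\beta_0)|^2+(A-A_0)^2\le\delta^2\}.
\]
Then every estimator $T$ satisfies
\[
\sup_{\mathcal N}\big\{E(T-\mu_i)^2-MSE_i\big\}\ge-C\,\frac{\varepsilon_i^2}{m^2\delta^2}.
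\]
\end{theorem}

\begin{proof}
Reparametrize so that $X^\top X=mI$. Then $\mathcal N$ is a ball for $\gamma=(\beta,A)$. Give $\gamma$ a prior density $\pi$ supported in $\mathcal N$, obtained by rescaling the square of a fixed smooth bump function, so that $\int|\nabla\pi|^2/\pi\le C\delta^{-2}$. Let $\bar E$ denote joint expectation, and let $\varrho$ be the joint density of $\gamma$ and the data. We may assume that $\bar E\{T-\tau_\lambda(z)\}^2<\infty$. All derivatives below are in $\gamma$.

Let $s$ be the score of the areas $j\ne i$. Its covariance matrix is
\[
\mathcal I=\diag\Big(\sum_{j\ne i}\frac{x_jx_j^\top}{A+D_j},\ \sigma_A^{-2}\Big).
\]
Put $\chi=\mathcal I^{-1}\nabla\tau_\lambda(z)$ and
\[
Y=\dv(\chi\varrho)/\varrho=\chi^\top s+Y_0,\qquad Y_0=\dv\chi+\chi^\top\nabla\log\{\pi(\gamma)\phi_\lambda(z)\}.
\]
Integration by parts in $\gamma$ gives
\[
\bar E[\{T-\tau_\lambda(z)\}Y]=\bar E[\chi^\top\nabla\tau_\lambda(z)]=\bar EG_{2i}.
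\]
Given $\gamma$ and $z$, both $\chi$ and $Y_0$ are fixed, while $s$ has mean zero and covariance $\mathcal I$. Hence $\bar EY^2=\bar EG_{2i}+\bar EY_0^2$. The matrices $\mathcal I^{-1}$ and $\partial_A\mathcal I^{-1}$ are $O(m^{-1})$, so Lemma \ref{lemS}(a) gives $\bar EY_0^2\le C\varepsilon_i^2(m\delta)^{-2}$. Therefore
\[
\bar E\{T-\tau_\lambda(z)\}^2\ge2\bar E[\{T-\tau_\lambda(z)\}Y]-\bar EY^2\ge\bar EG_{2i}-C\varepsilon_i^2(m\delta)^{-2}.
\]
Now use \eqref{pyth} and Theorem \ref{main}(ii), and bound the supremum from below by the average under $\pi$.
\end{proof}

\section{Non-normal Sampling Errors}

A transformation makes the sampling errors only approximately normal. Chen, Deb and Ignatiadis \cite{CDI} study the effect of such approximations on nonparametric EB regret. Here we study their effect on the bias of \eqref{est}.

Keep \eqref{model} with independent areas and $u_j\sim N(0,A)$, but let $e_j$ have any conditional law given $\theta_j$. The target is still $\mu_i=E[y_i\mid\theta_i]$, and the $D_j$ are now nominal variances. Put
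\[
\eta=\max_j\Big\{\|E(e_j\mid\theta_j)\|_2+\|E(e_j^2\mid\theta_j)-D_j\|_2+\|E(e_j^3\mid\theta_j)\|_2+\|e_j^4\|_2\Big\}.
\]

\begin{theorem}\label{robust}
Assume $h\in\mathcal H_6$ and R1--R4. There are constants $c_1,\eta_0>0$ such that, if $\eta\le\eta_0$ and $\max_jEe^{c_1|e_j|}\le c_2$, then
\[
|E(\hat\mu_i-\mu_i)|\le CD_i\eta,
\]
where $C$ may also depend on $c_2$.
\end{theorem}

\noindent Appendix B contains the proof. In the next remark, $n$ is the smallest of the area sample sizes $n_j$.

\begin{remark}
Let $y_j$ be the average of $n_j$ independent exponential variables with mean $\mu_j=e^{\theta_j+D_j/2}$, where $D_j=1/n_j$, and take $g=\log$. Then $e_j$ is a shifted log-gamma variable, independent of $\theta_j$. Its mean is $O(n_j^{-2})$, its variance is $D_j+O(n_j^{-2})$, and its $l$th cumulant is $O(n_j^{1-l})$ for $l\ge3$. Also $Ee^{c_1|e_j|}$ is bounded for large $n$. Hence $\eta=O(n^{-2})$, and the bias is $O(n^{-3})$ uniformly in large $m$.

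Next let $y_j$ be a weighted Bernoulli average with mean $\mu_j=(1+e^{-D_j/2}\sin\theta_j)/2$. Suppose the weights are $O(1/n)$, let $D_j$ be the sum of their squares, and take $g(y)=\sin^{-1}(2y-1)$. Fix $\kappa>0$. On $|\theta_j|\le\pi/2-\kappa$ we have $g(\mu_j)-\theta_j=-\frac12D_j\tan\theta_j+O(n^{-2})$. Moreover $\mu(1-\mu)g'(\mu)^2=1$ and $\mu(1-\mu)g''(\mu)=\tan g(\mu)$. The third and fourth central moments of $y_j$ are $O(n^{-2})$, and the eighth is $O(n^{-4})$. Taylor expansion on this event, and the bound $|e_j|\le|\theta_j|+\pi/2$ off it, give
\[
\eta\le C_\kappa n^{-2}+C\max_j\big\|(1+\theta_j^4)\,1\{|\theta_j|>\pi/2-\kappa\}\big\|_2 .
\]
The last term measures the mass that the linking model puts near or beyond the ends of the arcsine scale.
\end{remark}

\begin{remark}
Some bias is unavoidable here if one wants to borrow strength. In the Bernoulli example take equal weights, $p=1$, and rationally independent $x_1,\dots,x_m$. Suppose $E(T-\mu_i)=0$ for all $\beta$ and $A$. Letting $A\to0$ shows that the polynomial $E[T-y_i\mid\mu_1,\dots,\mu_m]$ vanishes whenever $\theta_j=x_j\beta$ for all $j$. By Kronecker's theorem, the corresponding vectors of means are dense in a box. The polynomial is therefore zero, and completeness of the binomial family forces $T=y_i$.
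\end{remark}

\section{Final Remarks}

In the transformed Fay--Herriot model, the back transformation bias can be removed entirely, with no loss of second order efficiency and with no quadratic variance assumption. Exactness refers to the normal model \eqref{model}. For the MSE estimator we have proved it only for $h\in\mathcal H_\infty$, a class that contains every transformation in \cite{HGO}. Like many unbiased estimators, $\hat\mu_i$ and $\hat M_i$ can fall outside their natural ranges. We have not studied their numerical performance, which would be of most interest for small $m$.

\appendix
\section*{Appendix A: Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lemU}]
{\bf (a)} Since $f$ is centered, both choices of sign in
\[
\psi_\lambda(x)=\mp\frac1v\int_0^\infty f_\lambda(x\pm s)\exp\Big\{\mp\frac{s(x-\xi)}v-\frac{s^2}{2v}\Big\}ds
\]
are valid for all $\lambda$ and $x$. Either formula may be differentiated three times in $\lambda$ under the integral. At a given point, use the sign for which $\pm(x-\xi)\ge0$. Each differentiated integrand is then at most $\varepsilon W(\lambda,x)^Ce^{Cs-s^2/(2v)}$, and
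\[
\int_0^\infty e^{Cs-s^2/(2v)}ds\le\sqrt{2\pi v}\,e^{C^2v/2}\lesssim1 .
\]
So $\psi$ has size $\varepsilon$, and by \eqref{stein} so has $\psi'$. The second claim follows by induction from
\[
v\psi^{(l+1)}=f^{(l)}+(x-\xi)\psi^{(l)}+l\psi^{(l-1)}.
\]

\noindent
{\bf (b)} For fixed $m$, $\hat\lambda_k$ and $t_k$ range over compact sets on which the variance coordinate is positive. Hence $W_*$ and $|\Psi_{\hat\lambda_k}(z)|$ are at most a multiple of $e^{C|z|}$, and $|\lambda_k^*|$ is at most a multiple of $1+|Z_{3-k}|^2$. All moments are therefore finite.

The variables $z,Z_1,Z_2$ are independent, so \eqref{unb} gives $E[\lambda_k^*\mid Z_k,z]=\lambda$. Given $Z_k$, the function $\psi=\psi_{\hat\lambda_k}$ is fixed and locally absolutely continuous. The conditional mean of the $k$th term of \eqref{U1} is thus
\begin{equation}\label{zero}
\int\{v\psi'(x)-(x-\xi)\psi(x)\}\phi_\lambda(x)\,dx=v\int(\psi\phi_\lambda)'(x)\,dx=0 .
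\end{equation}

\noindent
{\bf (c)} \emph{Step 1: the design.} A linear reparametrization of $\beta$ changes none of our statistics, so assume $X^\top X=mI$. The weights $(A+D_j)^{-1}$ and $(A+D_j)^{-2}$ are bounded and monotone in $D_j$. Thus R4 and summation by parts give
\begin{equation}\label{bal}
\begin{gathered}
|S_k|=m/2+O(\sqrt m),\qquad X_k^\top X_k=(m/2)I+O(\sqrt m),\\
J_1-J_2=O(\sqrt m),\qquad \tr V_1^{-2}-\tr V_2^{-2}=O(\sqrt m)\qquad\text{at }t=A .
\end{gathered}
\end{equation}
If the columns of $\Omega$ form an orthonormal basis of the null space of $X_k^\top$, then $P_k=\Omega(\Omega^\top V_k\Omega)^{-1}\Omega^\top$. So $P_k$ has $|S_k|-p$ nonzero eigenvalues, all in $[1/(t+c),1/t]$. Also $t|\omega_k|^2\le\omega_k^\top V_k\omega_k=x_i^\top J_k^{-1}x_i\le C(t+c)/m$. Hence, for all $t>0$,
\begin{equation}\label{wb}
|\omega_k|\le C(1+1/t)m^{-1/2},\qquad \|R_k\|_{\rm op}\le C(1+1/t)^2m^{-1}.
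\end{equation}
With a dot for $d/dt$, we have $\dot P_k=-P_k^2$ and $\dot\omega_k=-P_k\omega_k$. On $\mathcal T=[1/(2c),2c]$, the first three derivatives of $\omega_k$ and $R_k$ therefore also satisfy \eqref{wb}.

\emph{Step 2: linear and quadratic forms.} Let $d$ be the vector with entries $d_j=z_j-x_j^\top\beta$, $j\ne i$, and let $\Sigma$ be its covariance matrix. A \emph{basic form} is a variable
\[
Y=\omega^\top d+d^\top Rd-E\,d^\top Rd,
\]
where $\omega$ and the symmetric matrix $R$ are nonrandom, $|\omega|\le Cm^{-1/2}$ and $\|R\|_{\rm op}\le C/m$.

Whittle's inequalities \cite{Whittle} state the following. If the $d_j$ are independent, with mean zero and uniformly bounded $2r$th moments, and $r\ge2$, then $\|\omega^\top d\|_r\le C_r|\omega|$ and $\|d^\top Rd-E\,d^\top Rd\|_r\le C_r(\tr R^2)^{1/2}$. So basic forms are $O_*(m^{-1/2})$.

For normal $d$, the mean of a product of three basic forms is a fixed linear combination of $\tr(R\Sigma R'\Sigma R''\Sigma)$ and three terms of the type $\omega^\top\Sigma R'\Sigma\omega''$. Consequently
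\begin{equation}\label{third}
E[YY'Y'']=O(m^{-2}).
\end{equation}

\emph{Step 3: the parameter estimators.} Let $F_k(t)=\tilde\lambda_k(t)-\lambda$. For $t\in\mathcal T$, the coordinates of $F_k(t)$ and of its first three derivatives are basic forms. The inequality $\sup_{\mathcal T}|F|\le|F(1)|+\int_{\mathcal T}|\dot F|$ shows that the suprema of $|F_k|$, $|\dot F_k|$ and $|\ddot F_k|$ over $\mathcal T$ are $O_*(m^{-1/2})$. By Markov's inequality, the event
\[
\mathcal G=\Big\{\max_k\sup_{\mathcal T}|F_k|\le1/(2c)\Big\}
\]
fails with probability $O(m^{-r})$ for every $r$.

For large $m$, the rectangle defining $\Pi$ contains $[-2c,2c]\times\mathcal T$. So on $\mathcal G$ no truncation occurs, and $t_k=A+Y_k\in\mathcal T$, where the basic form $Y_k$ is the second coordinate of $F_k(1)$. Taylor's formula gives
\begin{equation}\label{exp}
\begin{aligned}
\hat\lambda_k-\lambda&=F_k(A)+Y_k\dot F_k(A)+O_*(m^{-3/2}),\\
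\lambda_k^*-\lambda&=F_{3-k}(A)+Y_k\dot F_{3-k}(A)+O_*(m^{-3/2}).
\end{aligned}
\end{equation}
The complement of $\mathcal G$ is absorbed in the remainders, because $t_k\ge1/(c_0m)$ and \eqref{wb} bound every explicit term by $m^C(1+|d|^2)^2$. Likewise, $W_*\le Ce^{|z|}$ on $\mathcal G$ and $W_*\le m^Ce^{|z|}$ always, so $W_*=O_*(1)$.

\emph{Step 4: expansion of $Uf$.} In \eqref{U2}, expand $f_{\hat\lambda_k}$ to second order and $\Psi_{\hat\lambda_k}$ to first order about $\lambda$, and insert \eqref{exp}. The derivatives in the remainders are at most $\varepsilon W_*^C$. The two terms $\{F_{3-k}(A)-F_k(A)\}^\top\Psi_\lambda(z)$, $k=1,2$, cancel. With $\bar F=\{F_1(A)+F_2(A)\}/2$, we obtain
\[
Uf-f_\lambda(z)=\bar F^\top\nabla_\lambda f_\lambda(z)+\Xi+O_*(\varepsilon m^{-3/2}).
\]
Here $\Xi$ is a sum of boundedly many products of two basic forms, each multiplied by a function of $z$ that is $O_*(\varepsilon)$. In particular, $Uf-f_\lambda(z)=O_*(\varepsilon m^{-1/2})$. Square the expansion and take expectations. Since $z$ is independent of the basic forms, \eqref{third} controls the cross term between the first two summands, and
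\[
E\{Uf-f_\lambda(z)\}^2=E\{\bar F^\top\nabla_\lambda f_\lambda(z)\}^2+O(\varepsilon^2m^{-2}).
\]

It remains to compute the covariance of $\bar F$. At $t=A$, the identity $P_kV_kP_k=P_k$ shows that $F_k(A)$ has covariance $\diag(x_i^\top J_k^{-1}x_i,\ 2/\tr P_k^2)$. Further, $\tr P_k^2=\tr V_k^{-2}+O(1)$, since $V_k^{-1}-P_k$ has rank $p$ and bounded norm. Put $J_\pm=J_1\pm J_2$. By \eqref{bal},
\[
\tfrac14(J_1^{-1}+J_2^{-1})=\tfrac12\{(J_++J_-)^{-1}+(J_+-J_-)^{-1}\}=J_+^{-1}+O(m^{-2}),
\]
because the terms linear in $J_-$ cancel. The same calculation applies to the scalars $\tr P_k^2$. Thus $\bar F$ has covariance $\diag(\sigma_\xi^2,\sigma_A^2)+O(m^{-2})$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemS}]
{\bf (a)} Differentiating the normal kernel gives $|(H_sh)^{(l)}(w)|\le Cs^{-l/2}e^{L|w|}$ for $l\le6$ and $0<s\le2c$. If $q\ge2$, up to two derivatives can be placed on $h$, and $s^{-l/2}$ improves to $s^{-(l-2)_+/2}$.

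In \eqref{bayes} we have $s=D(2-B)\in[D,2D]$ and $w=x-B(x-\xi)$, with $|w|\le|x|+|\xi|$. The $\lambda$-derivatives of orders $1$ to $3$ are $\lesssim D$ for $w$ and $\lesssim D^2$ for $s$. Recall that $\partial_sH_sh=\frac12(H_sh)''$. By the chain rule, each such derivative of $\tau$ is a sum of terms $(H_sh)^{(l)}(w)$, $1\le l\le6$, with coefficients $\lesssim D^l$. Each term is $\lesssim1$, and is $\lesssim D$ if $q\ge2$.

The undifferentiated functions $\tau$ and $h$ are $\lesssim1$. If $q\ge2$, then also
\[
\tau_\lambda(x)-h(x)=\{H_sh(w)-h(w)\}+\{h(w)-h(x)\}\lesssim D .
\]

\noindent
{\bf (b)} Write $\tau[h^{(l)}]$ for \eqref{bayes} with $h$ replaced by $h^{(l)}$. Then
\begin{equation}\label{dl}
\partial_x^l\tau=(1-B)^l\,\tau[h^{(l)}].
\end{equation}
The function $h^{(l)}/L^l$ lies in $\mathcal H_0$ with the same $K$ and $L$, so $\tau[h^{(l)}]$ has size $L^l$ by (a). The factor $(1-B)^l$ has size $(l+1)^3$, and hence size $2^l$. This proves the first claim.

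For finite $q$, the claim about $\Psi$ now follows from Lemma \ref{lemU}(a). For $q=\infty$, differentiate \eqref{ou} in $x$. Since $(1-\rho^2)v\le2D$ on the range of integration, we get $|\psi_\lambda^{(l)}(x)|\le CL^{l+1}e^{L(|x|+|\xi|)}$ for all $l$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{robust}}

\begin{proof}
Let $f=\tau-h$. Since $Ey_i=E\mu_i$ still holds, the bias is $E\,Uf$. We use the notation of Appendix A and take $\eta_0\le1$.

The variables $d_j=u_j+e_j$ are independent and have bounded moments of all orders. They satisfy $|Ed_j|\le\eta$ and $|\Var d_j-A-D_j|\le C\eta$. The diagonal entries of $R_k$ are nonnegative and sum to one, so \eqref{wb} gives
\begin{equation}\label{drift}
|EF_k(t)|\le C(1+1/t)^2\eta\qquad(t>0).
\end{equation}
Choose $\eta_0$ so that the right side is at most $1/(4c)$ on $\mathcal T$. For $t\in\mathcal T$, the coordinates of $F_k(t)-EF_k(t)$ and of its derivative are basic forms in $d-Ed$. Whittle's inequalities do not require normality. So, as in Step 3, $\mathcal G$ fails with probability $O(m^{-r})$ for every $r$, and both $1/t_k$ and $W_k:=W(\hat\lambda_k,0)$ are $O_*(1)$.

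For $l\le4$ we have $h^{(l)}\in\mathcal H_2$. By \eqref{dl} and Lemma \ref{lemS}(a),
\[
\partial_x^lf=\{(1-B)^l-1\}\tau[h^{(l)}]+\{\tau[h^{(l)}]-h^{(l)}\}\lesssim D .
\]
Lemma \ref{lemU}(a) then gives $\partial_x^l\Psi\lesssim D$ for $l\le4$. So the function $\Gamma(x)=v\psi'_{\hat\lambda_k}(x)-(x-\xi)\psi_{\hat\lambda_k}(x)$ satisfies
\begin{equation}\label{Gam}
|\Psi_{\hat\lambda_k}(x)|+\max_{0\le l\le4}|\Gamma^{(l)}(x)|\le D\,W_k^{C_0}e^{C_0|x|},
\end{equation}
with a constant $C_0$ that does not depend on $c_2$. Take $c_1=4C_0$. Then $\|e^{C_0(|\theta_i|+|e_i|)}\|_2\le C$.

Given $Z_k$ and $z$, the $k$th term of \eqref{U1} has mean
\[
\Gamma(z)+\{EF_{3-k}(t)\}^\top\big|_{t=t_k}\Psi_{\hat\lambda_k}(z).
\]
By \eqref{drift} and \eqref{Gam}, the second summand has expectation $O(D\eta)$.

For the first, let $\zeta\sim N(0,1)$ be independent of everything else. By \eqref{zero}, $E[\Gamma(\theta_i+\sqrt D\zeta)\mid Z_k]=0$. Expand $\Gamma(\theta_i+e_i)$ and $\Gamma(\theta_i+\sqrt D\zeta)$ about $\theta_i$ through the cubic term, and subtract. The first three conditional moments of $e_i$ differ from those of $\sqrt D\zeta$ by at most $\eta$ in $L^2$, and $\|e_i^4\|_2\le\eta$. By \eqref{Gam} and the Cauchy--Schwarz inequality,
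\[
\big|E[\Gamma(z)\mid Z_k]\big|\le CD\,W_k^{C_0}(\eta+D^2).
\]
Finally $D\le Ee_i^2+\eta\le2\sqrt\eta$, so $D^2\le4\eta$. Taking expectations and averaging over $k$ completes the proof.
\end{proof}

\end{document}
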